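# Objective-Free Scientific Data Collection: One Random Route for All Translation-Invariant Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Scientists often cannot tell an AI system what they are looking for, and in the field the system must also pay to travel between measurements. We show that in $\mathbb R^d$, not knowing the objective costs only a polylogarithmic factor, provided the objective has diminishing returns and no preferred location. Our algorithm, MOSA, draws a random route around a point marked by the scientist and never consults the objective. For any fixed $\epsilon>0$ and every translation-invariant monotone submodular objective, it earns a $1-\epsilon$ fraction of the value of the best fixed survey with $m$ samples and travel $D$. It uses $O(m\log m)$ samples and $O(\sqrt d\,D\log^{3/2}m)$ travel. Values and costs are in expectation. Without translation invariance, the same guarantee holds against the median value of a survey shifted by Gaussian noise of scale $D$. For discovery objectives, in which phenomena of arbitrary shape appear only after an unknown number of samples, a second algorithm reduces travel to $O(\sqrt d\,D\log m)$. For $d\ge2$ and large $m$, we prove that every objective-free algorithm needs $\Omega(m\log m)$ samples and $\Omega(\sqrt d\,D\log m)$ travel, even for discovery objectives.

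## Introduction

Field scientists pay for data twice: once to take a measurement, and once to reach the place where it is taken. Consider an ecologist who sends divers to an unfamiliar reef. She may end up caring about thin bands of bleached coral, about scattered patches that show up only after many readings, or about an accurate temperature map. Each goal favors a different route, and she may be unable to say which goal is hers.

Mandel et al. (2021) argued that this situation is normal in science. They proposed that the scientist mark *keypoints* as data arrive and never state an objective. Their algorithm, TESA, samples a finite set of conditions with no cost for moving among them. They left open how to handle higher-dimensional spaces in which movement is costly.

Movement makes the missing objective look very expensive. When travel is free, independent random locations are a sensible default. But in fixed dimension $d$, visiting $m$ random points in a region of width $D$ takes travel of order $m^{1-1/d}D$ (Beardwood, Halton, and Hammersley 1959). A planner who knows the objective may get everything it wants from one line of length $D$.

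In this paper we show that the true overhead is polylogarithmic. We develop the Multiscale Objective-free Sampling Algorithm (MOSA), which samples along a sum of about $\log m$ random waves. This one distribution over routes competes with the best fixed survey for *every* translation-invariant monotone submodular objective (Theorem 3). For a monotone submodular objective that does prefer some locations, the scientist supplies a keypoint, and MOSA competes with surveys placed there with error of scale $D$. Her objective may change freely between rounds.

We also give a shorter route for discovery objectives (Theorem 4) and prove lower bounds (Theorems 1 and 2). The table gives the factors by which expected costs must exceed the informed budget, for fixed $\epsilon$, $d\ge2$ and large $m$.

| Objectives | Samples | Travel |
|---|---|---|
| Discovery | $\Theta(\log m)$ | $\Theta(\sqrt d\log m)$ |
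| All monotone submodular | $\Theta(\log m)$ | $\Omega(\sqrt d\log m)$ and $O(\sqrt d\log^{3/2}m)$ |

The sample factor drops to $O(1)$ for objectives without detection thresholds, such as Gaussian information gain.

## Related Work

Informative path planning maximizes a submodular function under a travel budget (Singh et al. 2009). Chekuri and Pál (2005) obtain a logarithmic approximation in quasi-polynomial time. Recent work gives polynomial-time algorithms (Rohwedder and Zenklusen 2026; Rohwedder 2026), and a preprint reports a logarithmic ratio (arXiv:2612.31745). These algorithms respect the budget and work on general graphs, but they must evaluate the objective. Ours exceed the budget by a polylogarithmic factor and make no evaluations.

The closest earlier guarantees concern search. Guinard and Korman (2021) show that a Cauchy walk finds connected planar targets of every size within a polylogarithmic factor of the optimal time. Stromieri, Natale, and Korman (2026) study three dimensions, and Pelc (2018) treats an unknown sensing radius. Our routes are not random walks, and we allow arbitrary shapes, unknown thresholds, any dimension, and objectives other than search. Our treatment of thresholds, including Theorem 1, adapts the restart argument of Luby, Sinclair, and Zuckerman (1993).

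Our discovery bounds build on work on Buffon's needle problem. Theorem 4 uses a second-moment argument in the spirit of Mattila (1990). Theorem 2 uses random Cantor sets, following Peres and Solomyak (2002). Our sets keep one square per column. With fixed branching, random lines hit such sets more often than our bound permits (Bateman and Volberg 2010; Chang, Shmerkin, and Suomala 2025). We therefore vary the branching, and we must also handle arbitrary curves.

The analysis of MOSA uses a Poisson form of the correlation-gap argument (Calinescu et al. 2007) and reflection coupling (Lindvall and Rogers 1986). Its level-by-level accounting recalls randomly shifted dissections (Arora 1998) and rounding on trees (Garg, Konjevod, and Ravi 2000).

## Problem Setup

A *stop* $(x,n)$ takes $n\ge1$ samples at $x\in\mathbb R^d$. We call $n$ its *depth*. A *survey* is a finite sequence of stops. Its sample count is the sum of its depths, and its travel is the Euclidean length of the polygon through its stops. We treat a survey as a multiset when scoring it. Unions keep multiplicities, and $S+z$ is $S$ translated by $z$.

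The scientist values data through a measurable function $F$ on finite multisets of stops, with $F(\emptyset)=0$. Write $F(A\mid S)=F(S\cup A)-F(S)$.

**Assumption 1.** *The gain $F(A\mid S)$ is nonnegative and does not increase as $S$ grows. Raising the depth of a stop does not lower $F$.*

We call such an $F$ a *score*. If $F$ is a score, so are $F(\cdot\mid S)$ and $\min(F,v)$ for $v\ge0$. We single out three kinds of score.

- A score is *invariant* if $F(S+z)=F(S)$ for all $S$ and $z$.
- It is *threshold-free* if replacing $(x,n)$ by $n$ copies of $(x,1)$ never lowers it. The information gained about a stationary Gaussian process from independent noisy samples is an invariant, threshold-free score (Krause and Guestrin 2005).
- It is a *discovery score* if it has the following form. Each possible phenomenon $\omega$ has a threshold function $\tau_\omega:\mathbb R^d\to\{1,2,\dots,\infty\}$, and a stop $(x,n)$ *reveals* $\omega$ if $n\ge\tau_\omega(x)$. Then $F(S)$ is the measure of the set of phenomena revealed by $S$, under some $\sigma$-finite measure. The thresholds play the role of the unknown $n_i$ of Mandel et al.

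The last two classes are closed under passing from $F$ to $F(\cdot\mid S)$.

In round $t$ the scientist sees the stops $S_{t-1}$ made so far and their data. She holds a private score $F_t$, which may depend arbitrarily on the past. She sends the AI a keypoint $\kappa\in\mathbb R^d$ and a budget $(m,D)$, with an integer $m\ge2$ and $D>0$. The AI then runs a survey $U_t$. An algorithm is *objective-free* if $U_t$ is drawn with fresh randomness from a distribution that depends only on $\kappa,m,D,d$ and an accuracy parameter. Moving between keypoints costs every algorithm the same, so we do not count it.

Throughout, $\log$ is base two, $L=\lceil\log m\rceil$, and $\sigma=2D$.

## Defining Regret

### Properties of the Score Function

We need two facts about Poisson samples. For a finite measure $\mu$ on multisets of stops, let $\Phi(\mu)$ be the expected score of the union of a Poisson process with intensity $\mu$. The first fact is that breaking multisets into independently sampled parts can only help.

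**Lemma 1.** *Let $F$ be a bounded score, and let $\nu$ be a finite measure on tuples $(A_1,\dots,A_r)$ of multisets, with $r$ bounded. Let $\mu$ be the image of $\nu$ under union, and let $\mu'$ count each $A_i$ separately. Then $\Phi(\mu')\ge\Phi(\mu)$.*

*Proof.* We have
$$\Phi(\mu)=e^{-|\mu|}\sum_{k\ge0}\frac1{k!}\int F(A_1\cup\dots\cup A_k)\,d\mu^k.$$
Put $\mu_t=(1-t)\mu+t\mu'$, and let $X_t$ be the corresponding Poisson union. Differentiating term by term gives
$$\frac{d}{dt}\Phi(\mu_t)=\int E\,F(A\mid X_t)\,d(\mu'-\mu)(A)=\int E\Big[\sum_iF(A_i\mid X_t)-F\Big(\bigcup_iA_i\,\Big|\,X_t\Big)\Big]d\nu .$$
The integrand is nonnegative by Assumption 1. □

The second fact is that deleting close pairs costs little.

**Lemma 2.** *Let $F$ be a bounded score. Let $X$ be a Poisson process of pairs $(u,A)$ whose first coordinates have constant rate $a$ on $[0,1]$. Call a pair isolated if no other first coordinate is within $\rho$ of its own. The union of the isolated pairs has expected score at least $e^{-2a\rho}$ times that of the union of all pairs.*

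*Proof.* Let $X_{<u}$ be the union of the multisets with first coordinate below $u$. The full union has score $\sum_{(u,A)}F(A\mid X_{<u})$. By Assumption 1, the isolated union has score at least the same sum restricted to isolated pairs.

The Mecke equation (Last and Penrose 2017) states that $E\sum_{p\in X}f(p,X\setminus\{p\})=\int E f(p,X)\,d\lambda(p)$ for $f\ge0$, where $\lambda$ is the intensity. The restricted sum therefore has expectation
$$\int P(\text{no point within }\rho\text{ of }u)\;E\,F(A\mid X_{<u-\rho})\,d\lambda\;\ge\; e^{-2a\rho}\int E\,F(A\mid X_{<u})\,d\lambda .$$
The last integral is the expected score of the full union. □

### Comparing Regret Definitions

Let $\mathcal P(m,D)$ be the set of surveys that start at the origin and use at most $m$ samples and travel at most $D$. The obvious benchmark is $\sup_{P\in\mathcal P(m,D)}F(P+\kappa)$, but it is unattainable. An objective-free algorithm stops with positive probability at only countably many points, and $F$ may reward a single other point near $\kappa$.

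We therefore let the comparator know $F$ exactly, but give it only approximate control of its position. With $z\sim N(0,\sigma^2I)$, define
$$V(F,\kappa)=\sup\Big\{v:\ P_z\big[F(P+\kappa+z)\ge v\big]\ge\tfrac12\ \text{ for some }P\in\mathcal P(m,D)\Big\}.\tag{1}$$
We assume that $V$ is finite. **For an invariant score the shift has no effect, so $V$ is the exact optimum $\sup_{P\in\mathcal P(m,D)}F(P)$.**

Invariance would not be enough without diminishing returns. Consider the function that equals one if some two stops differ by a secret vector of length at most $D$, and zero otherwise. It is monotone and invariant, and the same countability argument makes any given objective-free algorithm score zero.

As in the external regret of Mandel et al., the comparator starts from the data the AI has already collected. With $G_t=F_t(\cdot\mid S_{t-1})$, the regret in round $t$ is
$$r_t=V(G_t,\kappa_t)-G_t(U_t).$$
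An algorithm is **$\epsilon$-regret** for a class of scores if $E\,F(U)\ge(1-\epsilon)V(F,\kappa)$ for every $F$ in the class and every $\kappa$. When the class contains $G_t$, this gives $E[r_t\mid\text{past}]\le\epsilon V(G_t,\kappa_t)$. We ask how many samples and how much travel this requires. It suffices to achieve a constant fraction of $V$.

**Lemma 3.** *Consider a class closed under passing from $F$ to $F(\cdot\mid S)$. Suppose one random pass earns at least $cV(F,\kappa)$ in expectation for every $F$ in the class. Then $\lceil c^{-1}\ln(1/\epsilon)\rceil$ independent passes are $\epsilon$-regret.*

*Proof.* Since $F(A\mid S)\ge F(A)-F(S)$, we have $V(F(\cdot\mid S),\kappa)\ge V(F,\kappa)-F(S)$. Each pass therefore multiplies the expected deficit $V(F,\kappa)-F(S)$ by at most $1-c$. □

### Properties of Low-Regret Algorithms

We first show that logarithmic overheads are necessary. Here $U$ is any random survey drawn independently of $F$, and $\kappa=0$.

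**Theorem 1.** *If $E\,F(U)\ge\alpha V(F,0)$ for every invariant discovery score, then $U$ takes at least $\alpha mL/8$ samples in expectation.*

*Proof.* Let $m'=2^{L-1}$ and $0\le q<L$. Tile space with a uniformly shifted grid of cubes of side $D/m$. Make each cube anomalous independently with probability $2^q/m'$. Set the threshold to $2^q$ on anomalous cubes and to $\infty$ elsewhere, and let $F_q$ be the probability of a reveal.

An informed survey makes $m'/2^q$ stops of depth $2^q$ in consecutive cubes, so $V(F_q,0)\ge1-1/e>1/2$. If $U$ has $N_q$ stops of depth at least $2^q$, then $F_q(U)\le2^qN_q/m'$. Hence $2^qEN_q\ge\alpha m'/2$. Finally, $\sum_q2^qN_q$ is at most twice the sample count, and $m'\ge m/2$. □

The travel bound is harder, because a single line explores all scales at once. It holds however many samples $U$ takes.

**Theorem 2.** *There are absolute constants $c,m_0>0$ with the following property. Let $d\ge2$ and $m\ge m_0$. If $E\,F(U)\ge\alpha V(F,0)$ for every invariant, threshold-free discovery score, then the expected travel of $U$ is at least $(c\alpha\log m-1)\sqrt d\,D/3$.*

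We construct a planar set that is easy to find from one direction and hard to find otherwise. Let $\ell=\log m$ and $K=\lceil\log\ell\rceil$. We use nested square grids of levels $0,\dots,h$, with sides $s_0=1$ and $s_i=M_is_{i-1}$.

The levels $1,\dots,h$ are grouped into stages $k=1,\dots,K$, with stage 1 the coarsest. Stage $k$ has $h_k=\lfloor\ell/(20k^3)\rfloor$ levels, each with $M_i=2^{k+10}$. It consists of the levels $b_k<i\le b_{k-1}$, where $b_0=h$ and $b_K=0$. We have $\log s_h=\sum_kh_k(k+10)<0.7\ell$. So for large $m$,
$$2s_h\le m\qquad\text{and}\qquad h_k\ge\ell/(40k^3)\ge32K.$$

Shift the grids together by a uniform vector in $[0,s_h)^2$. Keep all squares of level $h$. Inside each kept square of level $i\ge1$, keep one of the $M_i$ children in each column, uniformly and independently. Let $\mathcal A$ be the union of the kept unit squares. A given square of level $i$ is kept with probability $s_i/s_h$. Each unit-width column of a level-$h$ square contains exactly one kept unit square.

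**Lemma 4.** *Rotate this construction by a uniform angle. For large $m$, a fixed polygonal curve $\Gamma$ of length $\Lambda$ meets $\mathcal A$ with probability at most $C(\Lambda+s_h)/(s_h\ell)$, where $C$ is absolute.*

*Proof.* Append a segment of length $s_h$ to $\Gamma$, and let $\Lambda$ now denote the total length. From each point of $\Gamma$ there are then points of $\Gamma$ at every distance up to $s_h/2$.

*Step 1: splitting makes hits unlikely.* Fix the grids and a stage $k$, and write $b=b_k$. For a square $Q$ of level $i\in[b,b_{k-1}]$, define its weight $\nu(Q)$ as $s_b/s_i$ times the number of level-$b$ squares in $Q$ that meet $\Gamma$. Define the weight of a group of columns of $Q$ by the same formula, counting only squares in those columns. For $i>b$, call $Q$ *split* if its columns can be divided into two groups, each of weight at least $2^{-7}$.

Given that $Q$ is kept, let $p_r(Q)$ be the probability that $Q$ contains a kept level-$b$ square that meets $\Gamma$ and has at least $r$ split ancestors of levels in $(b,i]$. We claim that
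$$p_r(Q)\le t_r\,\nu(Q),\qquad t_r=\frac1{1+r/256}.\tag{2}$$

We use induction on $i$. The case $i=b$ is immediate. If $r=0$ or $Q$ is not split, (2) follows from a union bound, since each child is kept with probability $1/M_i$.

Otherwise let the two groups have weights $x\ge y\ge2^{-7}$, and put $t=t_{r-1}$. The groups succeed independently, with probabilities at most $tx$ and $ty$. If $tx\le1$, then
$$p_r(Q)\le t(x+y)-t^2xy\le t\nu(Q)(1-t/256).$$
If $tx>1$, then $t\nu(Q)\ge1+t/256$ while $p_r(Q)\le1$. In both cases $p_r(Q)\le t\nu(Q)/(1+t/256)=t_r\nu(Q)$.

*Step 2: many ancestors are split.* Fix $x\in\Gamma$ and a level $i$ in stage $k$. Let $R=s_i/(32s_b)$. Independently of the grids, choose $y_1,\dots,y_{3R}\in\Gamma$ with $|y_a-x|=2as_b$. These points lie in distinct level-$b$ squares.

Consider the $R^2$ pairs with $a\le R$ and $a'>2R$. Each pair is at least $s_i/16$ apart. Over the random rotation, its horizontal separation is at most $s_{i-1}$ with probability at most $16/M_i$. Call level $i$ *aligned* if this happens for more than $R^2/4$ pairs. By Markov's inequality, it is aligned with probability at most $64/M_i$.

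Call level $i$ *central* if the level-$(i-1)$ square containing $x$ lies in the middle half of both the rows and the columns of its parent $Q$. Over the random shift, these events are independent across levels and have probability $1/4$.

Suppose level $i$ is central and not aligned. Then all the $y_a$ lie in $Q$, and no column holds more than $5R/2$ of them. So the columns can be divided into two groups that each hold at least $R/4$ of the points: take one column holding at least $R/4$ if there is one, and otherwise add columns to a group until it reaches $R/4$. Each group has weight at least $2^{-7}$, so $Q$ is split.

Call $x$ *$k$-bad* if fewer than $h_k/16$ levels of stage $k$ are central and not aligned. This requires fewer than $h_k/8$ central levels or more than $h_k/16$ aligned ones. Hoeffding's and Markov's inequalities give
$$P(x\text{ is }k\text{-bad})\le e^{-h_k/32}+1024/2^{k+10}\le2^{1-k}.\tag{3}$$

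*Step 3: combining the stages.* Call a level-$b_k$ square that meets $\Gamma$ *rich* if it has at least $h_k/16$ split ancestors in stage $k$, and *poor* otherwise. Let $N_1$ count the level-$b_1$ squares that meet $\Gamma$. For $2\le k\le K+1$, let $N_k$ count the level-$b_k$ squares that meet $\Gamma$ and lie in a poor square of level $b_{k-1}$, where $b_{K+1}=0$.

Suppose $\mathcal A$ meets $\Gamma$ at some point. Either there is a first stage in which the square containing that point is rich, or its unit square is poor. Summing (2) over the possible squares of level $b_{k-1}$ gives
$$P(\mathcal A\cap\Gamma\ne\emptyset\mid\text{grids})\le\sum_{k=1}^K\frac{4096}{h_k}\cdot\frac{N_ks_{b_k}}{s_h}+\frac{N_{K+1}}{s_h}.$$

To bound $N_k$, cover $\Gamma$ by at most $2\Lambda/s_{b_k}$ fixed balls of radius $s_{b_k}/2$ centered on $\Gamma$. Each ball meets at most nine squares of level $b_k$. If $k\ge2$ and its center is not $(k-1)$-bad, the ball lies inside at least $h_{k-1}/16$ split squares of stage $k-1$. It then contributes nothing to $N_k$. By (3), $E\,N_ks_{b_k}\le72\Lambda2^{-k}$, and this bound also holds for $k=1$.

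The hitting probability is therefore at most a constant times
$$\frac{\Lambda}{s_h}\Big(\sum_k\frac{k^32^{-k}}{\ell}+2^{-K}\Big)=O\Big(\frac{\Lambda}{s_h\ell}\Big).\qquad\square$$

*Proof of Theorem 2.* Rescale space so that $D=2s_h$. For a $2\times d$ matrix $\Theta$ with orthonormal rows, let $F_\Theta(S)$ be the probability that some stop $x$ of $S$ has $\Theta x\in\mathcal A$. This is an invariant, threshold-free discovery score. A survey with $2s_h$ stops spaced one unit apart in the column direction covers a full column of some level-$h$ square. Hence $V(F_\Theta,0)=1$.

Draw $\Theta$ uniformly. Its law is unchanged by rotations of the plane, and $E|\Theta v|\le\sqrt{2/d}\,|v|$ for every vector $v$. If $U$ has expected travel $T$, Lemma 4 gives
$$\alpha\le C\,\frac{\sqrt{2/d}\;T+s_h}{s_h\ell}.$$
Rearranging proves the theorem. □

## A Low-Regret Objective-Free Algorithm

A route that serves every score must be unpredictable at every scale, since any regularity may be one that the score penalizes. Independent random jumps achieve this, but they are long. MOSA obtains the randomness from one smooth wave per scale. The waves have independent velocities, so $L$ of them are only about $\sqrt L$ times as long as one.

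Set $\sigma_0=0$. For $1\le j\le L$, set
$$\sigma_j=2^{j-L}\sigma,\qquad a_j^2=\sigma_j^2-\sigma_{j-1}^2,\qquad w_j=16L\,2^{L-j}.$$

**Algorithm 1: One pass of the Multiscale Objective-free Sampling Algorithm (MOSA)**

*Input:* keypoint $\kappa$ and budget $(m,D)$.

1. For $j=1,\dots,L$, draw independent vectors $g_{j,0},\dots,g_{j,w_j}\sim N(0,a_j^2I)$.
2. For $u\in[0,1]$, write $w_ju=k+t$ with $k$ an integer and $0\le t<1$. Define
$$\eta_j(u)=\cos(\pi t/2)\,g_{j,k}+\sin(\pi t/2)\,g_{j,k+1},\qquad\gamma(u)=\kappa+\sum_{j=1}^L\eta_j(u).$$
3. For $q=0,\dots,L$, draw a Poisson process on $[0,1]$ of rate $2m/2^q$. Each of its points $u$ gives a stop $(\gamma(u),2^q)$.
4. Starting from $\kappa$, make these stops in order of $u$, and return to $\kappa$.

Each $\eta_j(u)$ has law $N(0,a_j^2I)$. The values of $\eta_j$ at points pairwise more than $2/w_j$ apart are independent, because they use disjoint sets of the vectors $g_{j,k}$.

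**Theorem 3.** *One pass of MOSA satisfies $E\,F(U)\ge V(F,\kappa)/11$ for every score $F$. In expectation it takes $2m(L+1)$ samples and travels at most $55\sqrt d\,L^{3/2}D$. Consequently, $\lceil11\ln(1/\epsilon)\rceil$ passes are $\epsilon$-regret for all scores. For threshold-free scores it suffices to use $q=0$, which takes $2m$ samples per pass in expectation.*

The proof dissolves the informed survey into smaller and smaller pieces and spreads them along $\gamma$. We first construct the pieces.

Fix a survey $P=((x_1,n_1),\dots,(x_p,n_p))$ with $x_1=0$, $p\le m$ and travel at most $D$. Let $B_1$ be a standard Brownian motion started at $x_1$. Let $B_{i+1}$ be the mirror image of $B_i$ in the hyperplane bisecting $x_i$ and $x_{i+1}$ until $B_i$ hits that hyperplane, and let it equal $B_i$ afterwards. If $x_i=x_{i+1}$, the two motions agree from the start.

Each $B_i$ is a Brownian motion started at $x_i$, with respect to the filtration of $B_1$. By the reflection principle,
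$$P(B_i\text{ and }B_{i+1}\text{ have not merged by time }s^2)\le\frac{|x_{i+1}-x_i|}{s\sqrt{2\pi}}.\tag{7}$$

For $j\ge1$, a *level-$j$ run* is a maximal interval $J$ of indices whose consecutive motions have merged by time $\sigma_j^2$. Level-0 runs are single indices. The *piece* of a level-$j$ run $J$ is the multiset
$$\{(x_i-B_i(\sigma_j^2),\,n_i):i\in J\}.$$
Let $\Pi_j$ be the expected counting measure of the level-$j$ pieces.

**Lemma 5.** *The pieces have the following properties.*

*(a) $\Pi_0$ gives mass one to $\{(0,n_i)\}$ for each $i$, and $|\Pi_j|\le2^{L-j+1}$ for all $j$.*

*(b) For $j\ge1$, each level-$j$ piece is a union of translates $A+\Delta$ of level-$(j-1)$ pieces. The expected counting measure of the pairs $(A,\Delta)$ is $\Pi_{j-1}\otimes N(0,a_j^2I)$.*

*(c) With probability at least $0.8$ there is only one level-$L$ piece. It then equals $P+z$, where $z=-B_1(\sigma^2)$ has unconditional law $N(0,\sigma^2I)$.*

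*Proof.* Level-0 pieces are $\{(0,n_i)\}$, and there are at most $m\le2^L$ of them. For $j\ge1$, (7) bounds the expected number of unmerged consecutive pairs by $D/(\sigma_j\sqrt{2\pi})\le2^{L-j}/5$. This proves (a), and the case $j=L$ proves (c).

Each level-$j$ run is a union of level-$(j-1)$ runs. All motions in a level-$(j-1)$ run agree from time $\sigma_{j-1}^2$ on. Its piece $A$ is therefore translated by the common vector $\Delta=B_i(\sigma_{j-1}^2)-B_i(\sigma_j^2)$. This vector has law $N(0,a_j^2I)$ and is independent of the history up to time $\sigma_{j-1}^2$. That history determines the run and $A$, which proves (b). □

*Proof of Theorem 3.* **Costs.** The sample count is immediate. The derivatives $\eta_j'(u)$ are independent centered Gaussians, and $w_ja_j\le32LD$. Hence
$$E|\gamma'(u)|^2=d\sum_j(\pi w_ja_j/2)^2\le d\,(16\pi D)^2L^3 .$$
The curve thus has expected length at most $16\pi\sqrt d\,L^{3/2}D$. Connecting its ends to $\kappa$ adds at most $2\sigma\sqrt d$ in expectation, and $16\pi+4<55$.

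**Reductions.** Fix $v\ge0$ and $P\in\mathcal P(m,D)$ that satisfy the condition in (1). Round each depth of $P$ up to a power of two. This does not lower any score, and it leaves at most $2m/2^q$ stops of depth $2^q$. If $F$ is threshold-free, instead replace each stop by stops of depth one. Finally, replace $F$ by $\min(F,v)$, so that it is bounded.

**Hybrids.** For $0\le j\le L$, let $\gamma_j=\kappa+\sum_{i>j}\eta_i$. Independently of the waves, draw a Poisson process of pairs $(u,A)$ with intensity $du\otimes\Pi_j$. Let $H_j$ be the union of the translates $A+\gamma_j(u)$. Thus $H_j$ places level-$j$ pieces of the informed survey along the coarse part of the route.

At the top level, $\gamma_L\equiv\kappa$. By Lemma 5(c) and the choice of $P$, the measure $\Pi_L$ gives mass at least $0.8-0.5=0.3$ to pieces $A$ with $F(A+\kappa)\ge v$. Therefore
$$E\,F(H_L)\ge(1-e^{-0.3})\,v\ge v/4 .$$

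At the bottom level, $\gamma_0=\gamma$. By Lemma 5(a), $H_0$ consists of Poisson stops along $\gamma$, and their rates are no larger than those of Algorithm 1. Hence $E\,F(U)\ge E\,F(H_0)$.

**Descending one level.** We claim that for $1\le j\le L$,
$$E\,F(H_{j-1})\ge e^{-1/L}\,E\,F(H_j).\tag{8}$$

Condition on $\gamma_j$. Draw Poisson triples $(u,A,\Delta)$ with intensity $du\otimes\Pi_{j-1}\otimes N(0,a_j^2I)$. Let $H'$ be the union of the translates $A+\gamma_j(u)+\Delta$. By Lemma 5(b), the intensity of $H'$ is obtained from that of $H_j$ by counting the parts of each piece separately. Lemma 1 gives $E\,F(H')\ge E\,F(H_j)$.

Apply Lemma 2 to $H'$ with $\rho=2/w_j$ and rate $a=|\Pi_{j-1}|\le2^{L-j+2}$. Since $2a\rho\le1/L$, the isolated part of $H'$ has expected score at least $e^{-1/L}E\,F(H')$.

The set $H_{j-1}$ is built like $H'$, except that the displacement at $u$ is $\eta_j(u)$ rather than an independent $\Delta$. Given all the pairs $(u,A)$, the values of $\eta_j$ at the isolated points are independent with law $N(0,a_j^2I)$. So the isolated parts of $H_{j-1}$ and $H'$ have the same distribution. Monotonicity now proves (8).

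Applying (8) $L$ times gives $E\,F(U)\ge v/(4e)\ge v/11$. Taking the supremum over $v$ proves the one-pass bound, and Lemma 3 gives the statement about repeated passes. □

Theorem 3 places no restriction on how the scientist's score changes between rounds.

**Corollary 1.** *Suppose $V(G_t,\kappa_t)\le V_{\max}$ in every round. If MOSA uses $\lceil22\ln(t+1)\rceil$ passes in round $t$, its total expected regret over any number of rounds is at most $V_{\max}$.*

*Proof.* The expected regret in round $t$ is at most $V_{\max}/(t+1)^2$, and $\sum_{t\ge1}(t+1)^{-2}<1$. □

The route can also be confined to a study area, at a cost that depends only on the dimension.

**Corollary 2.** *Let $F$ be an invariant score, and let $W$ be a half-open, axis-parallel box. Run $\epsilon$-regret MOSA from a uniform point of $W$, reducing all locations modulo the side lengths of $W$. Its expected score is at least $(1-\epsilon)2^{-d}F(P)$ for every survey $P$ in $W$ with budget $(m,D)$. The reduction multiplies expected travel by at most $1+\sqrt d$.*

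*Proof.* Composing $F$ with the reduction gives a score $F'$. Reducing any translate of $P$ cuts it into at most $2^d$ parts and moves each part rigidly. By subadditivity and invariance, one part has score at least $2^{-d}F(P)$. So $V(F',\kappa)\ge2^{-d}F(P)$ for every $\kappa$, and Theorem 3 applies.

Crossing a wall causes a jump of one side length. Because the start is uniform, the expected total length of the jumps equals the $\ell_1$ length of the unreduced route. This is at most $\sqrt d$ times its Euclidean length. □

## A Shorter Route for Discovery

For discovery scores, a few smooth arcs are enough. One pass of the Arc Sampling Algorithm (ASA) follows $L$ independent arcs
$$\gamma(u)=\kappa+\cos(\pi u/2)\,g+\sin(\pi u/2)\,g',\qquad 0\le u\le1,$$
where $g$ and $g'$ are independent with law $N(0,\sigma^2I)$. On each arc, for $q=0,\dots,L$, it makes stops of depth $2^q$ at Poisson rate $2m/(2^qL)$. It returns to $\kappa$ after each arc.

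**Theorem 4.** *One pass of ASA satisfies $E\,F(U)\ge V(F,\kappa)/24$ for every discovery score. In expectation it takes $2m(L+1)$ samples and travels at most $8\sqrt d\,LD$. Consequently, $\lceil24\ln(1/\epsilon)\rceil$ passes are $\epsilon$-regret for discovery scores.*

*Proof.* Each arc and its connections to $\kappa$ have expected length at most $(\pi/2+2)\sigma\sqrt d\le8\sqrt d\,D$. The sample count is immediate.

Take $\kappa=0$. Fix $v$ and $P$ as in (1), and round the depths of $P$ up to powers of two. Let $\psi$ be any Gaussian density with covariance $s^2I$. Its translates by $x_i$ and $x_{i+1}$ have total variation distance at most $|x_{i+1}-x_i|/(s\sqrt{2\pi})$. Summing along $P$ gives
$$\int\max_i\psi(z+x_i)\,dz\le1+\frac{D}{s\sqrt{2\pi}},\qquad\int\min_i\psi(z+x_i)\,dz\ge1-\frac{D}{s\sqrt{2\pi}}.\tag{9}$$
Let $\varphi$ be the density of $N(0,\sigma^2I)$, and put $\chi(z)=\min_i\varphi(z+x_i)$. Then $\chi\le\varphi$ and $\int\chi\ge0.8$. Hence $\int\chi(z)F(P+z)\,dz\ge0.3v$.

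Fix a phenomenon $\omega$. Let $Z_i$ be the set of shifts $z$ for which $i$ is the first index with $n_i\ge\tau_\omega(x_i+z)$. These sets are disjoint. Put
$$\beta=\int_{\bigcup_iZ_i}\chi(z)\,dz,\qquad f(x)=\sum_i\mathbf 1\{x-x_i\in Z_i\}.$$

Consider one arc. Its stops contain independent Poisson processes, one for each $i$, of rate $1/L$ and depth $n_i$. Let $N$ count the stops of process $i$ that fall in $Z_i+x_i$, summed over $i$. Every such stop reveals $\omega$. Given the arc, $N$ is Poisson with mean $Y/L$, where $Y=\int_0^1f(\gamma(u))\,du$. Each $\gamma(u)$ has density $\varphi$, so $EY\ge\beta$.

Given $\gamma(u)$, the point $\gamma(u+t)$ is Gaussian with standard deviation $\sigma\sin(\pi t/2)\ge\sigma t$ in each coordinate. By (9), the disjointness of the $Z_i$, and the bound $f\le m$,
$$E\big[f(\gamma(u+t))\mid\gamma(u)\big]\le\min\Big(m,\ 1+\frac1{5t}\Big).$$
Integrating gives $EY^2\le2\big(2+\tfrac15\ln m\big)EY\le5L\,EY$. So $EN=EY/L$ and $EN^2\le6\,EY/L$. By Cauchy–Schwarz,
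$$P(N>0)\ge\frac{(EN)^2}{EN^2}\ge\frac{\beta}{6L}.$$

The $L$ arcs therefore reveal $\omega$ with probability at least $1-e^{-\beta/6}\ge\beta/7$. Integrating over $\omega$ gives $E\,F(U)\ge0.3v/7\ge v/24$. Lemma 3 completes the proof. □

Theorems 1 and 2 show that both costs of ASA are optimal up to constant factors, for fixed $\epsilon$, $d\ge2$ and large $m$.

ASA cannot replace MOSA in general. In the plane, let $F(S)$ be the rank of the evaluation map at the locations of $S$, acting on polynomials of degree at most $k$. This is an invariant score, and $m=(k+1)(k+2)/2$ generic points attain the value $m$. An elliptical arc contributes rank at most $2k+1$. So one pass of ASA earns only an $O(L/\sqrt m)$ fraction of the optimum, while one pass of MOSA earns a constant fraction.

## Discussion and Conclusion

We have shown that keypoints remain a sufficient interface when data collection requires travel. If the scientist's objective has diminishing returns, she needs to say only where to look and at what scale. If it is also translation invariant, even the location is unnecessary. Everything else about the objective affects the cost by at most a polylogarithmic factor in samples, and by $\sqrt d$ times a polylogarithmic factor in travel.

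For discovery objectives we have determined this price up to constants. For general submodular objectives a factor of $\sqrt{\log m}$ in travel remains between Theorems 2 and 3, and we do not know which bound is closer to the truth.

Our comparator is a fixed survey within each round, so we make no claim against an informed agent that follows cues as it moves. Without invariance, the guarantee says little about features that must be located much more precisely than $D$. For those, the scientist should mark a new keypoint with a smaller budget. We also assume Euclidean space without obstacles, and we have neither optimized the constants nor run experiments.

## Ethics Statement

Within a round, our routes do not depend on the measurements, so they cannot chase noise. The choice of keypoints between rounds can still introduce the selection effects discussed by Mandel et al., and our results do not address inference after such selection. A random route may also enter unsafe or protected areas. Corollary 2 confines it to a box, but more complicated restrictions require separate planning.
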